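# Strongly convergent algorithms of optimal complexity for split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Izuchukwu, Taiwo and Reich proved that a regularized forward–backward iteration converges strongly to a prescribed solution of the split variational inclusion problem when the single-valued operators are inverse strongly monotone. We obtain the same limit for operators that are monotone, hemicontinuous and bounded on bounded sets, and for a selection operator that need not be Lipschitz continuous. After $k$ products with the linear operator and its adjoint, the residual of our method is $O(1/k)$ uniformly and $o(1/k)$ on each problem. The earlier iteration does not even guarantee $O(1/\sqrt k)$. To reach residual $\varepsilon$, the method evaluates an $L$-Lipschitz operator $O(\varepsilon^{-1}+L\varepsilon^{-2})$ times, and a Lipschitz gradient $O(\varepsilon^{-1})$ times. Matching lower bounds show that no deterministic algorithm improves the order in $\varepsilon$ of any of these counts.

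## 1 Introduction

Let $\mathscr H_1$ and $\mathscr H_2$ be real Hilbert spaces and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. For $j=1,2$, consider a set-valued mapping $\mathscr B_j$ and a single-valued mapping $f_j$ on $\mathscr H_j$. The *split variational inclusion* (SVI) problem asks for $x^*\in\mathscr H_1$ with
$$0\in\mathscr B_1x^*+f_1x^*\quad\text{and}\quad 0\in\mathscr B_2Ax^*+f_2Ax^*.\tag{1.1}$$
It was posed by Moudafi [12], who gave a weakly convergent method, and it contains the split variational inequality of Censor, Gibali and Reich [5]. Write $\Omega$ for its solution set. A strongly monotone mapping $\mathscr F$ on $\mathscr H_1$ singles out the point $u\in\Omega$ for which
$$\langle\mathscr Fu,p-u\rangle\ge0\quad\forall p\in\Omega.\tag{1.2}$$

Put $J_\lambda^{\mathscr B}=(I+\lambda\mathscr B)^{-1}$. Dey et al. [7] studied the iteration
$$z_{n+1}=J^{\mathscr B_1}_{\lambda_n}\Big(z_n-\lambda_nf_1z_n-\lambda_nA^*\big(I-J^{\mathscr B_2}_{\lambda_n}(I-\lambda_nf_2)\big)Az_n-\lambda_n\alpha_n\mathscr Fz_n\Big).\tag{1.3}$$
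Their main theorem states that $z_n\to u$ when $f_1,f_2$ are inverse strongly monotone, $\mathscr F$ is Lipschitz continuous, and the parameters are suitably restricted. It gives no rate.

Other strong convergence theorems allow several output spaces [20] or, for split variational inequalities, pseudomonotone Lipschitz operators [16]. Rates are known for a variational inequality over the zeros of a single monotone operator [3, 6]. In particular, [3] obtains a last-iterate residual $O(\sqrt{\ln k}/k)$ under Lipschitz, boundedness and summability conditions. For one nonexpansive mapping, the optimal residual is of order $1/k$ [11, 17]. These results do not give the order $1/k$ for (1.1): merging the two inclusions into one operator controls, in general, only the squares of their separate residuals.

This raises the following question. How many products with $A$ and $A^*$, and how many evaluations of $f_1$ and $f_2$, does (1.1) require, and can one algorithm attain all these minima while converging strongly to $u$? We answer it under the assumptions below.

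- **(A1)** $\mathscr B_1$ and $\mathscr B_2$ are maximal monotone.
- **(A2)** $f_j=g_j+\nabla h_j$, where $g_j$ is monotone, hemicontinuous and bounded on bounded sets, and $h_j$ is convex with a Lipschitz gradient. The choice $h_j=0$ is allowed.
- **(A3)** $\mathscr F$ is $\gamma$-strongly monotone and hemicontinuous.
- **(A4)** $\Omega\ne\emptyset$.

The hypotheses of [7] imply these, with $h_j=0$.

We use three normalizations, none of which changes $\Omega$ or $u$. Rescaling the inner product of $\mathscr H_2$ gives $\|A\|\le1$. Multiplying $\mathscr B_j+f_j$ by a positive constant makes $\nabla h_j$ nonexpansive. Decreasing $\gamma$ gives $\gamma\le1$.

Accuracy is measured by the residual
$$\rho(x)=\big(\|x-\mathscr J_1x\|^2+\|Ax-\mathscr J_2Ax\|^2\big)^{1/2},\qquad \mathscr J_j=(I+\mathscr B_j+f_j)^{-1},$$
which vanishes exactly on $\Omega$. The algorithm never evaluates $\mathscr J_j$. If $f_j$ is $L$-Lipschitz, then $\mathscr J_jx=J_1^{\mathscr B_j}(x-f_j\mathscr J_jx)$ gives
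$$\|x-J_1^{\mathscr B_j}(x-f_jx)\|\le(1+L)\|x-\mathscr J_jx\|.\tag{1.4}$$
Hence $\rho$ also controls the usual forward–backward residuals.

Given a starting point $z_0$, let $R>0$ be any number for which
$$\|z_0-p\|\le R\quad\text{and}\quad\|\mathscr Fp\|\le\gamma R\quad\text{for some }p\in\Omega.\tag{1.5}$$
When $\mathscr F=I-z_0$ and $\gamma=1$, this just says that $\operatorname{dist}(z_0,\Omega)\le R$. Theorems 4.1 and 5.1 show that the cost of reaching $\rho\le\varepsilon\le R/40$ is as follows.

| Operation | Necessary and sufficient number |
|---|---|
| Products with $A$ and $A^*$ | $\Theta(R/\varepsilon)$ |
| Evaluations of a monotone $L$-Lipschitz $f_j$, $L\ge1$ | $\Theta(LR^2/\varepsilon^2)$ |
| Evaluations of $f_j$ when it is a nonexpansive gradient | $\Theta(R/\varepsilon)$ |

One strongly convergent algorithm attains all the applicable bounds at once. As far as we know, neither these bounds for (1.1) nor strong convergence together with them was available before.

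The construction combines Nesterov's acceleration [14] with *sliding*, which is due to Lan [8]; see also [9]. The closest method is the mirror-prox sliding of Lan and Ouyang [10], which bounds a gap function for a Lipschitz variational inequality. Lemmas 3.1 and 3.2 adapt their scheme, using Tseng's correction [19] and a tolerance in the spirit of [15]. The selection step is a hybrid steepest descent step [21], normalized as in [2]. What we add is the reduction of (1.1) to this setting with a bound on both residuals, an auxiliary average that yields strong convergence, and the lower bounds. The latter use Nemirovsky's resisting-oracle argument [13].

Section 2 recalls the tools we need, and Section 3 studies an approximating procedure. Section 4 contains the algorithm and the main theorem, and Section 5 proves its optimality. Section 6 treats two special cases. Section 7 compares the method with (1.3).

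## 2 Preliminaries

Let $\mathscr H$ be a real Hilbert space. A mapping $f:\mathscr H\to\mathscr H$ is *hemicontinuous* if its restriction to every segment is weakly continuous. It is *$\tau$-inverse strongly monotone* ($\tau$-ism) if $\langle fx-fy,x-y\rangle\ge\tau\|fx-fy\|^2$ for all $x,y$. Such a mapping is monotone and $1/\tau$-Lipschitz.

**Lemma 2.1** [1]. Let $\mathscr B$ be maximal monotone and let $f:\mathscr H\to\mathscr H$ be monotone and hemicontinuous. Then $\mathscr B+f$ is maximal monotone and its zero set is closed and convex. Its resolvent $\mathscr J$ is defined everywhere, and both $\mathscr J$ and $I-\mathscr J$ are nonexpansive. If $x_n\rightharpoonup x$ and $x_n-\mathscr Jx_n\to0$, then $0\in(\mathscr B+f)x$.

**Lemma 2.2** [4]. A strongly monotone hemicontinuous mapping has exactly one solution of its variational inequality over any nonempty closed convex set.

Thus (1.2) defines a unique point $u$.

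**Lemma 2.3** [18]. A monotone mapping defined on all of $\mathscr H$ is bounded on a neighbourhood of each point.

We also use the identity
$$2\langle a-w,y-s\rangle=\|a-s\|^2-\|a-y\|^2-\|w-s\|^2+\|w-y\|^2.\tag{2.1}$$

## 3 Properties of an approximating procedure

Assumptions (A1)–(A4) are in force. The first procedure works in one space and does not involve $A$.

**Procedure L.** Let $(\mathscr B,g)$ be one of the pairs $(\mathscr B_j,g_j)$. The input consists of vectors $c,v$ and numbers $t,\eta>0$. For $T=1,2,4,\dots$, set $w_0=c$ and, for $l=1,\dots,T$ and $q=T+l$, compute
$$y_l=J^{\mathscr B}_{t/q}\Big(\frac{(q-1)w_{l-1}+c-t(gw_{l-1}+v)}{q}\Big),\qquad w_l=y_l-\frac tq(gy_l-gw_{l-1}),$$
$$\Delta_l=\frac{t^2}{q}\|gy_l-gw_{l-1}\|^2-(q-1)\|y_l-w_{l-1}\|^2.$$
Stop at the first $T$ for which $\sum_{l=1}^T\Delta_l\le2T\eta$. Return $\tilde x=\frac1T\sum_{l=1}^Ty_l$ and $c^+=w_T$.

**Lemma 3.1.** Procedure L terminates. Whenever $b\in(\mathscr B+g)s$, its output satisfies
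$$t\langle b+v,\tilde x-s\rangle+\tfrac12\|\tilde x-c\|^2+\|c^+-s\|^2\le\|c-s\|^2+\eta.\tag{3.1}$$
If $g$ is $L$-Lipschitz, it performs at most $1+4tL$ steps in total.

*Proof.* The definitions of $y_l$ and $w_l$ give
$$(q-1)(w_{l-1}-w_l)+(c-w_l)-tv\in t(\mathscr B+g)y_l.$$
By monotonicity,
$$t\langle b+v,y_l-s\rangle\le(q-1)\langle w_{l-1}-w_l,y_l-s\rangle+\langle c-w_l,y_l-s\rangle.$$
Applying (2.1) to both terms on the right, we obtain
$$2t\langle b+v,y_l-s\rangle+\|y_l-c\|^2+q\|w_l-s\|^2\le(q-1)\|w_{l-1}-s\|^2+\|c-s\|^2+\Delta_l.\tag{3.2}$$
Sum over $l$, divide by $2T$, and use the convexity of $\|\cdot\|^2$. If the stopping test holds, the result is (3.1).

To prove termination, fix a pair $(s,b)$ in the graph of $\mathscr B+g$. The sum of the first two terms of (3.2) is bounded below as a function of $y_l$. Hence there is $\Theta\ge\|c-s\|$, independent of $T$ and $l$, such that
$$q\|w_l-s\|^2\le(q-1)\|w_{l-1}-s\|^2+\Theta^2-1+\Delta_l.\tag{3.3}$$
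Suppose that $\|w_{l-1}-s\|\le\Theta$. Since $s=J^{\mathscr B}_{t/q}\big(s+\frac tq(b-gs)\big)$, we have
$$\|y_l-s\|\le\Theta+t\|gw_{l-1}+v+b-gs\|.$$
Because $g$ is bounded on bounded sets, it follows that $\Delta_l\le M/T$ with $M$ independent of $T$ and $l$. For $T\ge M\max\{1,1/\eta\}$, induction in (3.3) therefore gives $\|w_l-s\|\le\Theta$ and $\Delta_l\le\min\{1,\eta\}$ for all $l$. The test then holds.

If $g$ is $L$-Lipschitz and $T\ge tL$, then every $\Delta_l\le0$. So the last value of $T$ is at most $\max\{1,2tL\}$, and the total number of steps is $2T-1\le1+4tL$. ∎

We now work in $\mathbf H=\mathscr H_1\times\mathscr H_2$. Define
$$K(x,y)=Ax-y,\qquad h(x,y)=h_1(x)+h_2(y),\qquad\phi=h+\tfrac14\|K\cdot\|^2,$$
$$\mathbf C=(\mathscr B_1+g_1)\times(\mathscr B_2+g_2),\qquad\mathbf Z=\{(p,Ap):p\in\Omega\}.$$
Since $\|K\|^2\le2$, the function $\phi$ is convex with a $2$-Lipschitz gradient. One evaluation of $\nabla\phi$ uses each of $A,A^*,\nabla h_1,\nabla h_2$ once.

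Put $t_i=i/8$ and $\Lambda_i=i(i+1)/16$. Then $\Lambda_i=\Lambda_{i-1}+t_i$ and $t_i^2/\Lambda_i\le1/4$ for $i\ge1$.

**Procedure S.** The input is $\mathbf a\in\mathbf H$, an integer $k\ge1$ and a number $\delta>0$. Set $\mathbf x_0=\mathbf c_0=\mathbf a$. For $i=1,\dots,k$:

1. Compute $\mathbf m_i=(\Lambda_{i-1}\mathbf x_{i-1}+t_i\mathbf c_{i-1})/\Lambda_i$ and $\mathbf v_i=\nabla\phi(\mathbf m_i)$.
2. In each of the two spaces, run Procedure L on the corresponding components of $\mathbf c_{i-1}$ and $\mathbf v_i$, with $t=t_i$ and $\eta=\delta/(2k)$. Collect the outputs in $\tilde{\mathbf x}_i$ and $\mathbf c_i$.
3. Set $\mathbf x_i=(\Lambda_{i-1}\mathbf x_{i-1}+t_i\tilde{\mathbf x}_i)/\Lambda_i$.

Return the pair $\mathrm S(\mathbf a,k,\delta)=(\mathbf z,\boldsymbol\xi)$, where
$$\mathbf z=\mathbf x_k=\frac1{\Lambda_k}\sum_{i=1}^kt_i\tilde{\mathbf x}_i,\qquad\boldsymbol\xi=\frac1{\Lambda_k}\sum_{i=1}^kt_i\mathbf c_{i-1}.$$

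The point $\mathbf z$ will have a small residual. The nearby point $\boldsymbol\xi$ will be, up to the tolerance $\delta$, no farther than $\mathbf a$ from each solution.

**Lemma 3.2.** Let $\mathbf b\in\mathbf C\mathbf s$ and put $G(\mathbf x)=\phi(\mathbf x)-\phi(\mathbf s)+\langle\mathbf b,\mathbf x-\mathbf s\rangle$. For $1\le i\le k$,
$$\Lambda_iG(\mathbf x_i)+\|\mathbf c_i-\mathbf s\|^2+\frac14\sum_{l=1}^i\|\tilde{\mathbf x}_l-\mathbf c_{l-1}\|^2\le\|\mathbf a-\mathbf s\|^2+\delta.\tag{3.4}$$

*Proof.* We have $\mathbf x_i-\mathbf m_i=(t_i/\Lambda_i)(\tilde{\mathbf x}_i-\mathbf c_{i-1})$. The descent inequality for $\phi$, followed by convexity, gives
$$\begin{aligned}\Lambda_i\phi(\mathbf x_i)&\le\Lambda_i\big[\phi(\mathbf m_i)+\langle\mathbf v_i,\mathbf x_i-\mathbf m_i\rangle\big]+\tfrac14\|\tilde{\mathbf x}_i-\mathbf c_{i-1}\|^2\\&\le\Lambda_{i-1}\phi(\mathbf x_{i-1})+t_i\phi(\mathbf s)+t_i\langle\mathbf v_i,\tilde{\mathbf x}_i-\mathbf s\rangle+\tfrac14\|\tilde{\mathbf x}_i-\mathbf c_{i-1}\|^2.\end{aligned}$$
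Adding (3.1) for both components, we find that
$$\Lambda_iG(\mathbf x_i)+\|\mathbf c_i-\mathbf s\|^2+\tfrac14\|\tilde{\mathbf x}_i-\mathbf c_{i-1}\|^2\le\Lambda_{i-1}G(\mathbf x_{i-1})+\|\mathbf c_{i-1}-\mathbf s\|^2+\delta/k.$$
Since $\Lambda_0=0$, summation proves (3.4). ∎

**Lemma 3.3.** Let $\mathbf p\in\mathbf Z$, put $d^2=\|\mathbf a-\mathbf p\|^2+\delta$, and write $\mathbf z=(x,y)$. Then
$$\|\boldsymbol\xi-\mathbf p\|\le d,\qquad\|\mathbf z-\boldsymbol\xi\|\le2d\sqrt{\frac2{k+1}},\qquad\|K\mathbf z\|\le\frac{8d}k,\qquad\rho(x)\le\frac{42d}k.$$

*Proof.* First take $\mathbf s=\mathbf p$ and $\mathbf b=-\nabla h(\mathbf p)\in\mathbf C\mathbf p$. Since $h$ is convex and $K\mathbf p=0$, we have $G\ge\frac14\|K\cdot\|^2\ge0$. Hence (3.4) gives
$$\|\mathbf c_i-\mathbf p\|\le d\ \ (0\le i\le k),\qquad\sum_{i=1}^k\|\tilde{\mathbf x}_i-\mathbf c_{i-1}\|^2\le4d^2,\qquad\Lambda_k\|K\mathbf z\|^2\le4d^2.\tag{3.5}$$
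The first assertion follows by averaging, and the third from $\Lambda_k\ge k^2/16$. Since $\sum_it_i^2\le t_k\Lambda_k$, the Cauchy–Schwarz inequality gives $\|\mathbf z-\boldsymbol\xi\|\le2d\sqrt{t_k/\Lambda_k}$. This is the second assertion. In particular, $\|\mathbf z-\mathbf p\|\le3d$.

Next take $\mathbf s=(\mathscr J_1x,\mathscr J_2y)$, $\mathbf e=\mathbf z-\mathbf s$ and $\mathbf b=\mathbf e-\nabla h(\mathbf s)\in\mathbf C\mathbf s$. The resolvents are nonexpansive and fix the components of $\mathbf p$. Thus $\|\mathbf s-\mathbf p\|\le3d$, and $\|\mathbf a-\mathbf s\|^2+\delta\le16d^2$. By the convexity of $h$ and Young's inequality,
$$\begin{aligned}G(\mathbf z)&\ge\|\mathbf e\|^2+\tfrac12\langle K\mathbf z,K\mathbf e\rangle-\tfrac14\|K\mathbf e\|^2\\&\ge\|\mathbf e\|^2-\tfrac38\|K\mathbf e\|^2-\tfrac12\|K\mathbf z\|^2\ge\tfrac14\|\mathbf e\|^2-\tfrac12\|K\mathbf z\|^2.\end{aligned}$$
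Now (3.4) and (3.5) yield $\Lambda_k\|\mathbf e\|^2\le72d^2$, so $\|\mathbf e\|\le34d/k$. Since $I-\mathscr J_2$ is nonexpansive,
$$\rho(x)\le\|\mathbf e\|+\|Ax-y\|\le42d/k.\qquad∎$$

## 4 The algorithm

Extend the selection operator to $\mathbf H$ by
$$\Phi(x,y)=(\mathscr Fx,0)+K^*K(x,y).$$
We have $\|(x,y)\|^2\le3\|x\|^2+2\|K(x,y)\|^2$ and $\gamma\le1$. Therefore $\Phi$ is $\mu$-strongly monotone with $\mu=\gamma/3$. Moreover, $\Phi(p,Ap)=(\mathscr Fp,0)$.

**Theorem 4.1.** Assume (A1)–(A4). Choose $z_0\in\mathscr H_1$, $r>0$, and positive numbers $\alpha_n$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2\le1$, for instance $\alpha_n=1/(n+1)$. Set $\mathbf a_1=(z_0,Az_0)$ and, for $n\ge1$, compute
$$(\mathbf z_n,\boldsymbol\xi_n)=\mathrm S(\mathbf a_n,2^n,r^2\alpha_n^2),\qquad\theta_n=\frac{r\alpha_n}{\max\{r,\|\Phi\boldsymbol\xi_n\|\}},\qquad\mathbf a_{n+1}=\boldsymbol\xi_n-\theta_n\Phi\boldsymbol\xi_n.\tag{4.1}$$
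Let $z_n$ be the first component of $\mathbf z_n$. Then:

**(i)** $\{z_n\}$ converges strongly to the solution $u$ of (1.2).

**(ii)** For every $R$ satisfying (1.5) and every $n\ge1$,
$$\rho(z_n)\le\frac{126(R+r)}{2^n}.$$
In addition, $2^n\rho(z_n)\to0$.

**(iii)** Computing $z_n$ from the start takes at most $3\cdot2^n$ evaluations of each of $A,A^*,\nabla h_1,\nabla h_2$, and $n-1$ evaluations of $\mathscr F$. If $g_j$ is $L_j$-Lipschitz, it takes at most $2^{n+1}+L_j4^n$ resolvents of $\mathscr B_j$, and at most twice that number of evaluations of $g_j$.

The algorithm does not use $R$, $\gamma$, $L_1$ or $L_2$.

*Proof.* **Step 1: the uniform bound.** For $\mathbf p\in\mathbf Z$, put
$$d_n(\mathbf p)^2=\|\mathbf a_n-\mathbf p\|^2+r^2\alpha_n^2.$$
Lemma 3.3 gives $\|\boldsymbol\xi_n-\mathbf p\|\le d_n(\mathbf p)$. Also $\theta_n\le1$ and $\theta_n\|\Phi\boldsymbol\xi_n\|\le r\alpha_n$, so
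$$\|\mathbf a_{n+1}-\mathbf p\|^2\le\|\boldsymbol\xi_n-\mathbf p\|^2-2\theta_n\langle\Phi\boldsymbol\xi_n,\boldsymbol\xi_n-\mathbf p\rangle+r^2\alpha_n^2.\tag{4.2}$$
Strong monotonicity and Young's inequality give
$$2\langle\Phi\boldsymbol\xi_n,\boldsymbol\xi_n-\mathbf p\rangle\ge\mu\|\boldsymbol\xi_n-\mathbf p\|^2-\|\Phi\mathbf p\|^2/\mu.$$
Take $\mathbf p=(p,Ap)$ with $p$ as in (1.5). Then $\|\Phi\mathbf p\|\le3\mu R$, and hence
$$\|\mathbf a_{n+1}-\mathbf p\|^2\le(1-\mu\theta_n)d_n(\mathbf p)^2+9\mu\theta_nR^2+r^2\alpha_n^2.$$
Since $\|\mathbf a_1-\mathbf p\|^2\le2R^2$, induction yields
$$\|\mathbf a_n-\mathbf p\|^2\le9R^2+2r^2\sum_{i<n}\alpha_i^2.$$
Thus $d_n(\mathbf p)\le3(R+r)$, and the estimate in (ii) follows from Lemma 3.3.

**Step 2: weak cluster points.** By Step 1 and Lemma 3.3, $\{\boldsymbol\xi_n\}$ is bounded and
$$\mathbf z_n-\boldsymbol\xi_n\to0,\qquad K\mathbf z_n\to0,\qquad\rho(z_n)\to0.$$
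Lemma 2.1 and the weak continuity of $A$ show that every weak cluster point of $\{\boldsymbol\xi_n\}$ lies in $\mathbf Z$. With $\mathbf u=(u,Au)$, condition (1.2) therefore gives
$$\liminf_{n\to\infty}\langle\Phi\mathbf u,\boldsymbol\xi_n-\mathbf u\rangle\ge0.$$
Put $\Gamma_n=\|\boldsymbol\xi_n-\mathbf u\|^2$ and $\psi_n=\langle\Phi\boldsymbol\xi_n,\boldsymbol\xi_n-\mathbf u\rangle$. By strong monotonicity,
$$\liminf_{n\to\infty}(\psi_n-\mu\Gamma_n)\ge0.\tag{4.3}$$

**Step 3: a lower bound for $\theta_n$.** By Lemma 2.3, there are $\sigma,M>0$ such that $\|\Phi(\mathbf u+\sigma\mathbf w)\|\le M$ whenever $\|\mathbf w\|\le1$. Apply monotonicity to $\boldsymbol\xi_n$ and $\mathbf u+\sigma\mathbf w$, and take the supremum over $\mathbf w$. This gives
$$\sigma\|\Phi\boldsymbol\xi_n\|\le\psi_n+M\big(\sqrt{\Gamma_n}+\sigma\big).$$
Since $\{\Gamma_n\}$ is bounded, there is $\kappa>0$ with
$$\theta_n\ge\frac{\kappa\alpha_n}{1+|\psi_n|}\quad\forall n\ge1.\tag{4.4}$$

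**Step 4: strong convergence.** The sequence $\beta_n=r^2(\alpha_n^2+\alpha_{n+1}^2)$ is summable. By (4.2) and Lemma 3.3,
$$\Gamma_{n+1}\le\Gamma_n-2\theta_n\psi_n+\beta_n.$$
Fix $\zeta>0$. For all large $n$, one of the following two cases occurs.

- If $\Gamma_n\ge\zeta$, then $\psi_n\ge\mu\zeta/2$ by (4.3). Hence (4.4) gives $\Gamma_{n+1}\le\Gamma_n-\kappa'\alpha_n+\beta_n$, where $\kappa'>0$ does not depend on $n$.
- If $\Gamma_n<\zeta$, then $\Gamma_{n+1}\le(\sqrt\zeta+r\alpha_n)^2+r^2\alpha_{n+1}^2\le2\zeta$.

Since $\sum\alpha_n=\infty$, the second case occurs infinitely often. For large $n$, let $m(n)$ be the last index not exceeding $n$ at which it occurs. Then $m(n)\to\infty$ and
$$\Gamma_n\le2\zeta+\sum_{i\ge m(n)}\beta_i.$$
As $\zeta$ is arbitrary, $\Gamma_n\to0$. Hence $\mathbf z_n\to\mathbf u$, which proves (i).

It also follows that $\mathbf a_n\to\mathbf u$. Therefore $2^n\rho(z_n)\le42\,d_n(\mathbf u)\to0$, which completes (ii).

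**Step 5: the cost.** The computation of $z_n$ uses $2^{n+1}-2$ evaluations of $\nabla\phi$, $n-1$ evaluations of $\Phi$, and the initial product $Az_0$. This gives the first part of (iii).

By Lemma 3.1, one call of Procedure S performs at most
$$k+4L_j\Lambda_k\le k+L_jk^2/2$$
steps in $\mathscr H_j$. Each step uses one resolvent and two values of $g_j$. Summing over $k=2,4,\dots,2^n$ finishes the proof. ∎

**Remark 4.2.** Let $r\le R$ and $\varepsilon\le R$, and take the least $n$ with $2^n\ge252R/\varepsilon$. Then $\rho(z_n)\le\varepsilon$, and (iii) gives the upper bounds in the table of Section 1. For the second row take $h_j=0$, and for the third take $g_j=0$. The bound for products with $A$ and $A^*$ needs no Lipschitz continuity of $g_1$, $g_2$ or $\mathscr F$.

As in [7], an upper bound for $\|A\|$ is used. We have not optimized the constants, and we claim no rate for $\|z_n-u\|$.

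## 5 Lower bounds

We consider arbitrary deterministic algorithms. An algorithm accesses one designated part of the data through a black box, knows all the remaining data completely, and returns a point of $\mathscr H_1$. Its queries need not lie in the span of earlier answers.

Let $\mathscr P(R)$ be the class of problems on spaces isometric to $\ell_2$ with
$$\mathscr B_1=\mathscr B_2=0,\quad\mathscr F=I,\quad z_0=0,\quad\|A\|\le1,\quad\operatorname{dist}(0,\Omega)\le R.$$
These problems satisfy (1.5) with $\gamma=1$. Below, "gradient" means the gradient of a convex function.

**Theorem 5.1.** Let $R>0$, let $N\ge0$ be an integer, and let $j\in\{1,2\}$.

**(i)** For every algorithm that uses at most $N$ products with $A$ or $A^*$, there is a problem in $\mathscr P(R)$, with $f_1,f_2$ nonexpansive gradients, on which the output has residual at least $R/(8(N+1))$.

**(ii)** Let $1\le L\le N+1$. For every algorithm that uses at most $N$ evaluations of $f_j$, there is a problem in $\mathscr P(R)$, with $f_j$ being $1/L$-ism and the other mapping a nonexpansive gradient, on which the output has residual at least $\frac R8\sqrt{L/(N+1)}$.

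**(iii)** For every algorithm that uses at most $N$ evaluations of $f_j$, there is a problem in $\mathscr P(R)$, with $f_1,f_2$ nonexpansive gradients, on which the output has residual at least $R/(20(N+1))$.

*Proof.* Put $d=2N+2$ and $\beta=R/\sqrt d$. For orthonormal vectors $e_1,\dots,e_d\in\ell_2$, write $x_i=\langle x,e_i\rangle$ and $x_0=0$. Define
$$Sx=\sum_{i=1}^{d-1}x_ie_{i+1},\qquad Dx=\frac12\sum_{i=1}^d(x_i-x_{i-1})e_i,\qquad b=\frac\beta2e_1,\qquad p=\beta\sum_{i=1}^de_i.$$
Then $\|D\|\le1$, $\|p\|=R$ and $Dp=b$. If $x_d=0$, then $\langle b-Dx,\sum_ie_i\rangle=\beta/2$, so
$$\|Dx-b\|\ge\frac R{2d}.\tag{5.1}$$

On $\ell_2\times\ell_2$, define
$$U(x,y)=\Big(\frac L2(x-Sx-\beta e_1),\ \frac12\big(y+\sqrt L(x_d-\beta)e_1\big)\Big),$$
$$V(x,y)=\frac12\big(D^*(Dx-b-y),\ -(Dx-b-y)\big).$$
Both mappings vanish at $(p,0)$. The mapping $V$ is the gradient of $\frac14\|Dx-b-y\|^2$, and it is nonexpansive.

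Let $U_0$ be the linear part of $U$. Since $\|Sx\|^2\le\|x\|^2-x_d^2$, we have
$$2\langle x-Sx,x\rangle\ge\|x-Sx\|^2+x_d^2,$$
$$2\langle y+\sqrt Lx_de_1,y\rangle\ge\|y+\sqrt Lx_de_1\|^2-Lx_d^2.$$
Consequently, for $L\ge1$,
$$\langle U_0(x,y),(x,y)\rangle\ge\frac L4\|x-Sx\|^2+\frac14\|y+\sqrt Lx_de_1\|^2\ge\frac1L\|U_0(x,y)\|^2.$$
Thus $U$ is $1/L$-ism.

**Choice of the vectors.** The black box will evaluate $D$ and $D^*$, or $U$, or $V$. The remaining data will not depend on $e_2,\dots,e_d$. Each of these mappings has the following property for $1\le i\le N$: if all components of the argument are orthogonal to $e_{i+1},\dots,e_d$, then the value is determined by the argument and $e_1,\dots,e_{i+1}$.

We may assume that exactly $N$ queries are made. Fix $e_1$ in advance. After the $i$-th query, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to all components of the queries so far, and answer by the property above. After the output is produced, choose $e_{N+2},\dots,e_d$ orthogonal to the earlier vectors and to all components of the queries and the output.

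All answers agree with the resulting fixed problem. The output, or its first component when it is a pair, satisfies
$$x_{N+2}=\dots=x_d=0.\tag{5.2}$$

**Proof of (i).** Take $A=D$, $f_1=0$ and $f_2y=y-b$. Then $p\in\Omega$. By (5.1) and (5.2),
$$\rho(x)=\tfrac12\|Dx-b\|\ge R/(4d).$$

**Proof of (ii) and (iii).** Let $f=U$ in case (ii) and $f=V$ in case (iii). Put
$$(x',y')=(I+f)^{-1}(x,y),\qquad\omega=\|(x,y)-(x',y')\|.$$
We embed $f$ in a split problem in one of two ways.

- For $j=1$, take $f_1=f$, $A(x,y)=y$ and $f_2=I$. Then $(p,0)\in\Omega$, and the residual of $(x,y)$ is $(\omega^2+\|y\|^2/4)^{1/2}$.
- For $j=2$, take $f_1=0$, $Ax=(x,0)$ and $f_2=f$. Then $p\in\Omega$, and the residual of $x$ is $\omega$, computed with $y=0$.

In both cases the residual $\rho$ of the output satisfies
$$5\rho\ge\|y\|+4\omega.\tag{5.3}$$

Let $f=U$. For $N+2\le i\le d$, the resolvent equation and (5.2) give $-x_i'=\frac L2(x_i'-x_{i-1}')$. Hence $|x_i'|\le|x_{i-1}'|$, and
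$$\omega^2\ge\sum_{i=N+2}^d|x_i'|^2\ge(N+1)|x_d'|^2\ge L|x_d'|^2.$$
The second component of the resolvent equation reads
$$\sqrt L(\beta-x_d')e_1=y-3(y-y').$$
It follows that $\sqrt L\,\beta\le\|y\|+4\omega$. Together with (5.3) and $5\sqrt2<8$, this proves (ii).

Let $f=V$. By (1.4) and (5.1),
$$4\omega\ge2\|V(x,y)\|\ge\|Dx-b-y\|\ge\frac R{2d}-\|y\|.$$
Now (5.3) gives $\rho\ge R/(10d)$, which proves (iii). ∎

**Remark 5.2.** For $\varepsilon\le R/40$, Theorem 5.1 gives the lower bounds in the table of Section 1. For the second row, apply (ii) with the budget $N'=\max\{N,\lceil L\rceil\}$. This yields $N'+1\ge LR^2/(64\varepsilon^2)\ge25L$, which forces $N'=N$.

All three bounds already hold under the hypotheses of [7]. Each remains valid when the other operations are free, so no count can be reduced in order by spending more on the others.

## 6 Applications

### 6.1 Split convex minimization

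Let $\varphi_j$ be proper, convex and lower semicontinuous, and let $h_j$ be convex with a nonexpansive gradient. We seek a minimizer $x^*$ of $\varphi_1+h_1$ such that $Ax^*$ minimizes $\varphi_2+h_2$. This is (1.1) with $\mathscr B_j=\partial\varphi_j$ and $g_j=0$, and Procedure L reduces to one proximal step.

**Corollary 6.1.** Under (A3) and (A4), the iterates (4.1) converge strongly to $u$. For $r,\varepsilon\le R$, they reach residual $\varepsilon$ after $O(R/\varepsilon)$ products, gradients and proximal steps.

In this case the rate is what Nesterov's method leads one to expect, and the addition is strong convergence to $u$. Theorem 4.1 also covers the mixed case, in which only one of the two problems is a minimization. That side keeps the cost $O(R/\varepsilon)$, however irregular the other side is within (A2).

### 6.2 Split variational inequalities

Let $\mathscr B_1$ and $\mathscr B_2$ be the normal cones of nonempty closed convex sets $C$ and $Q$. All resolvents in Procedure L are then metric projections.

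**Corollary 6.2.** Let $f_1,f_2$ be monotone, hemicontinuous and bounded on bounded sets, and assume (A3) and (A4). Then the iterates (4.1) converge strongly to $u$. For $r,\varepsilon\le R$, they reach residual $\varepsilon$ after $O(R/\varepsilon)$ products with $A$ and $A^*$. If $f_j$ is $L$-Lipschitz with $L\ge1$, it is evaluated $O(LR^2/\varepsilon^2)$ times.

Both orders are optimal for deterministic algorithms, since the problems in Theorem 5.1 are split variational inequalities over the whole spaces.

## 7 Comparison with the regularized iteration

The following example shows that no choice of parameters admitted in [7] gives (1.3) a comparable guarantee. When $\|A\|=1$, the conditions there include
$$0<\lambda_n<\tfrac12,\qquad\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0.$$
They imply $1/\alpha_{n+1}-1/\alpha_n\to0$. Hence $\nu_N=\min_{n\le N}\alpha_n$ satisfies $N\nu_N\to\infty$.

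**Example 7.1.** Fix $N$. Take $\mathscr H_1=\mathbb R$, $\mathscr H_2=\mathbb R^2$, $Ax=(x,0)$, $\mathscr B_1=\mathscr B_2=0$, $f_1=0$ and $\mathscr Fx=x-1$. Let $f_2$ be the orthogonal projection onto the line spanned by $(\sqrt{\nu_N},\sqrt{1-\nu_N})$. Then $\Omega=\{0\}$ and $\rho(x)=\frac12\sqrt{\nu_N}\,|x|$.

Start at the point $1$, so that $R=1$. Iteration (1.3) becomes
$$z_{n+1}=(1-\lambda_n^2\nu_N-\lambda_n\alpha_n)z_n+\lambda_n\alpha_n.$$
The coefficient of $z_n$ is positive, and $\lambda_n^2\nu_N\le\lambda_n\alpha_n$ for $n\le N$. By induction, $z_n\ge1/2$ for $n\le N+1$. Therefore
$$\sqrt N\,\rho(z_{N+1})\ge\tfrac14\sqrt{N\nu_N}\to\infty.$$

Thus the worst-case residual of (1.3) after $N$ products with each of $A$ and $A^*$ is not $O(N^{-1/2})$. With the same number of products, (4.1) guarantees $O(N^{-1})$ on every problem satisfying (A1)–(A4), with a constant depending only on $R$ and $r$.
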